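# How Many Rounds of Weight Prediction Does SVM Feature Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive Feature Selection (SVM-PFS) chooses $M$ out of $N$ features in about $\log(N/M)$ rounds. Each round trains an SVM on $M$ features and predicts the weights of the others. We ask how close any method of this kind can come to the best subset. We give a randomized method, with no step size to tune, whose expected normalized margin after $K$ rounds is within $\ln(2N/M)/K+6\sqrt{\ln(2L)/M}$ of the best $M$-subset, on every dataset of $L$ examples with features in $[-1,1]$. We prove matching lower bounds for both terms in specified parameter ranges. Randomization is essential: a deterministic method needs more than $N/M-2$ rounds to have any guarantee. SVM-PFS thus uses the right number of rounds, although its own selection rule can lose a factor of order $\sqrt{N/M}$ in margin.

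**Key words:** Feature selection, Support vector machines, Weight prediction, Oracle complexity

## 1 Introduction

A wrapper selects features by training a classifier repeatedly. When the candidate set is very large, even one SVM run on all of it may be too expensive, which rules out standard wrappers such as SVM-RFE [2].

Bar-Hillel, Levi, Krupka and Goldberg [1] met this problem in human detection. They observed that the dual solution of an SVM assigns a weight to every feature, including those it was not trained on. Their algorithm, SVM-PFS, trains on a small random working set, discards the candidates with low predicted weights, and redraws the working set. In their experiments it matched the accuracy of SVM-RFE while running up to 116 times faster. Their analysis concerns a single prediction step and does not address the subset finally selected.

This paper asks what can be achieved with $K$ small SVM runs and their weight predictions, and makes two contributions. First, we show that if the predictions are summed over rounds and no candidate is discarded, then $O(\log(N/M)/\varepsilon)$ rounds find a subset within $\varepsilon$ of the best one, provided $M$ is at least of order $\log L/\varepsilon^2$. Second, we prove that the number of rounds, the requirement on $M$ and the use of randomness are all necessary.

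### 1.1 Overview and related work

Earlier guarantees for SVM feature selection use more than a working set of fixed size. Paul et al. [4] preserve the margin of the full SVM with rescaled features, whose number grows with the rank of the data or of the support vectors. Boolean relaxations [5] target the best subset, but solve a convex program over all candidates. Column generation [3], cutting planes [6] and the no-regret method of [7] enlarge the feature set in every round. We know of no earlier assumption-free guarantee against the best subset at the cost of SVM-PFS.

Our algorithm belongs to the exponential weights family. Reweighting least squares problems by their residuals was analyzed in [8, 9]; for $\ell_\infty$ regression with $N$ coordinates, the bound of [9] is $\tilde O(N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ full-size solves for relative error $\varepsilon$. We take the capping of probabilities from [10], the use of exp-concavity to obtain a $1/K$ rate from [11], and the sampling scheme from [12]. Mirror descent attains a similar rate for objectives that are smooth relative to entropy [13]. Our new ingredient is a potential function that controls the margin itself, rather than its square, directly on the sampled sets.

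Aguirre and Ostrovskii [14] prove an $\Omega(1/K)$ lower bound for deterministic minimization of general entropy-smooth functions. From them we borrow the device of attaching increasing offsets to coordinates that a query barely touches. Our hard instances must also be SVM datasets, and must resist randomized queries.

Section 2 defines the model, Section 3 presents the algorithm and the bounds, and Section 4 returns to SVM-PFS.

## 2 Wrappers based on weight prediction

The data are examples $x_i\in[-1,1]^N$ with labels $y_i\in\{-1,1\}$, $i=1,\dots,L$, and both classes are present. The $L_\infty$ normalization of [1] ensures the bound on the features. We write $r=N/M$ and assume $r\ge2$. Define

$$D=\Big\{a\ge0:\ \sum_i a_i=1,\ \sum_i a_iy_i=0\Big\},\qquad z_j(a)=\sum_i a_iy_ix_i^j .$$

For a nonempty feature set $S$, let $\|z\|_S^2=\frac1{|S|}\sum_{j\in S}z_j^2$, and put

$$\gamma(S)=\min_{a\in D}\|z(a)\|_S,\qquad \gamma^*=\max_{|S|=M}\gamma(S). \tag{1}$$

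This is the geometric form of the SVM dual [15]. The quantity $\gamma(S)$ is the hard margin on $S$ divided by the radius bound $\sqrt{|S|}$, and is zero if $S$ does not separate the classes. In the separable case a minimizer $a$ is the usual dual vector scaled to sum to one, and $z_j(a)$ is the *predicted weight* of feature $j$ on the same scale.

A **$K$-round wrapper** knows $N$, $M$ and $L$. In each round it names a working set $S$ and receives a minimizer $a$ of (1), together with all $N$ predicted weights. Ties are broken by taking the lexicographically largest minimizer. It finally outputs a set $\hat S$ of $M$ features, and its **loss** is $\gamma^*-\gamma(\hat S)$. It may use randomness and unlimited computation, but has no other access to the data.

## 3 Cumulative Predictive Feature Selection

Algorithm 1 keeps the running sum $G_j$ of the predicted weights of each feature. It draws working sets by dependent rounding [12]. Given $p\in[0,1]^N$ with sum $M$, this linear-time procedure returns a set $S$ of exactly $M$ features such that

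$$P(j\in S)=p_j,\qquad P(S\cap A=\emptyset)\le\prod_{j\in A}(1-p_j)\quad\text{for every set } A. \tag{2}$$

**Algorithm 1** Cumulative PFS

> **Input:** the data, the subset size $M$, the number of rounds $K$.
>
> **Initialization:** $G=0\in\mathbb R^N$.
>
> For $k=1,\dots,K$ do
> 1. Set $p_j=\min\{1,\kappa\cosh G_j\}$, with $\kappa$ chosen so that $\sum_jp_j=M$.
> 2. Draw $S_k$ from $p$ by dependent rounding.
> 3. Train an SVM on $S_k$, obtaining $a_k$, and set $G\leftarrow G+z(a_k)$.
>
> **Return** the set $S_k$ with the largest margin.

A round costs $O(L^2M)$ for the Gram matrix and $O(LN)$ for prediction. In the regime $L\gg N/M$ considered in [1] the first term dominates, so a round costs about as much as a round of SVM-PFS.

### 3.1 Theoretical Analysis

We first bound the loss of Algorithm 1 and then show that no wrapper does substantially better. All proofs are in the appendix. Below, $c>0$, $r_0$ and $A_0$ are absolute constants.

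**Accuracy:** The guarantee needs no assumption on the correlations between features or on the support vectors.

**Theorem 1.** *On every dataset, the expected loss of Algorithm 1 is at most*

$$\varepsilon_K=\frac{\ln(2N/M)}{K}+6\sqrt{\frac{\ln(2L)}{M}}. \tag{3}$$

The proof applies unchanged to the $\nu$-SVM, which adds upper bounds on the $a_i$ to $D$. It also covers the soft-margin objective $J=\frac12\|w\|^2+C\sum_i\xi_i$ of [1]. In that case one uses $a=\alpha/(CL)$, where $\alpha$ is the dual solution, and returns the set with the smallest objective. Its expected objective exceeds that of the best $M$-subset by at most $C^2L^2M\varepsilon_K$.

**Number of rounds:** Every round reveals $N$ real numbers, so a few rounds might seem enough. The next theorem shows that they are not, even for a wrapper that may train on all the features.

**Theorem 2.** *Let $r\ge r_0$, $1\le K\le\min\{M,r^{1/11}\}$ and $L\ge64K+\ln r$. For every $K$-round wrapper, with working sets of any size, there is a dataset on which its expected loss is at least $c\min\{1,(\ln r)/K\}$.*

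**Size of the working set:** The second term of (3) enters our proof as a sampling error, but a different sampling scheme cannot remove it.

**Theorem 3.** *Let $r\ge r_0$, $K\ge1$ and $(KM\ln N)^{A_0}\le L\le e^M$. For every $K$-round wrapper with working sets of size at most $M$, there is a dataset on which its expected loss is at least $c\sqrt{(\ln L)/M}$.*

When the hypotheses of both theorems hold, the minimax loss of wrappers with working sets of size at most $M$ is therefore

$$\Theta\left(\min\left\{1,\ \frac{\ln(N/M)}{K}+\sqrt{\frac{\ln L}{M}}\right\}\right),$$

and Algorithm 1 attains it.

**The role of randomness:** In [1] the working set is randomized in order to reduce redundancy. Randomization is in fact needed for the speedup itself, because a deterministic wrapper has to train on almost every feature.

**Theorem 4.** *Consider a deterministic $K$-round wrapper whose working sets together contain at most $N-2M$ features, and let $L\ge2K+2$. For every $\varepsilon\in(0,1)$ there is a dataset with $\gamma^*=1$ on which $\gamma(\hat S)\le\varepsilon$.*

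With working sets of size $M$, a deterministic wrapper thus needs more than $r-2$ rounds, whereas $O(\log r)$ randomized rounds give any fixed accuracy above the second term of (3). The ratio $r/\log r$ is the order of the speedup over SVM-RFE that [1] obtained by counting operations.

## 4 Comparison with SVM-PFS

SVM-PFS uses the right number of rounds but does not satisfy (3). It eliminates about a fraction $t$ of the candidates in each round, with $t=1/2$ by default. A feature that is needed only after the currently hardest examples have been dealt with can be lost immediately.

**Theorem 5.** *Let $r\ge16$ and let $M$ be even. There is a dataset of six examples with $\gamma^*\ge1/2$ on which hard-margin SVM-PFS, for every $t\ge2/r$ and every stability parameter, returns a set with $\gamma\le\sqrt{18/r}$ with probability at least $1-r/M$.*

On the same data, Algorithm 1 with $\lceil10\ln(2r)\rceil$ rounds has expected margin at least $0.4-O(M^{-1/2})$.

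## 5 Conclusions and Future Work

Weight prediction suffices for near-optimal subset selection in logarithmically many small SVM runs, and in the worst case no fewer will do. The guarantee is additive and concerns the training margin, so it is informative when the best unnormalized margin is large compared with $\sqrt{\ln L}$. The lower bounds concern wrappers, not algorithms that read the data directly. We have not optimized the constants or run experiments. The minimax loss outside the ranges of Theorems 2 and 3 remains open.

## Appendix

### Proofs

#### Theorem 1:

*Proof.* We construct a potential that bounds $\|G\|_T$ for every $M$-set $T$, and that grows in each round by at most the current margin plus a sampling error.

**The potential.** Let $u_j=\ln(2\cosh G_j)$, so that $u_j\ge\max\{|G_j|,\ln2\}$. Writing $\kappa=2e^{-\theta}$ gives $p_j=\min\{1,e^{u_j-\theta}\}$. Since $\sum_jp_j=M$, we have $\theta\ge\ln(2r)>1$. Define $\Phi\ge\theta$ by

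$$\Phi^2=\theta^2+\frac1M\sum_j(u_j^2-\theta^2)_+ .$$

Then $\Phi\ge\|G\|_T$ for every $M$-set $T$, and $\Phi=\ln(2r)$ when $G=0$. Put $v_j=\max\{u_j,\theta\}$. The sampled set $S$ contains every $j$ with $u_j\ge\theta$, so

$$\|v\|_S=\Phi. \tag{4}$$

For $\tau\ge1$ let

$$h(u,\tau)=\begin{cases}2\tau e^{u-\tau},&u\le\tau,\\ u^2-\tau^2+2\tau,&u\ge\tau.\end{cases}$$

This function is continuously differentiable and increasing in $u$. It is at most $2\tau e^{u-\tau}$ everywhere, because for $d=u-\tau\ge0$ it equals $2\tau(1+d)+d^2$. Moreover,

$$\Phi^2=\min_{\tau\ge1}\Big[\tau^2-2\tau+\frac1M\sum_jh(u_j,\tau)\Big]. \tag{5}$$

Indeed, the derivative of the bracket is $2(\tau-1)\big(1-\frac1M\sum_j\min\{1,e^{u_j-\tau}\}\big)$, so the minimum is at $\tau=\theta$. There $h(u_j,\theta)=2\theta p_j+(u_j^2-\theta^2)_+$.

**One round.** Let $z$ be the predicted weights of the round and $\gamma=\|z\|_S\le1$. Primes denote updated values. Put

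$$q_j(\zeta)=\cosh\zeta+\tanh(G_j)\sinh\zeta,\qquad \delta=\sup_{\|a\|_1\le1}\Big|\frac1M\sum_j\big(p_j-\mathbf 1_S(j)\big)\,q_j(z_j(a))\Big| .$$

Note that $e^{u_j'-u_j}=q_j(z_j)\le e^{|z_j|}$. We claim that

$$\Phi'\le\Phi+\gamma+\delta. \tag{6}$$

Fix $0<\lambda\le1/\theta$, and bound $\Phi'^2$ by taking $\tau=(1+\lambda)\theta$ in (5). If $u_j<\theta$, then

$$h(u_j',\tau)\le2\tau e^{-\lambda\theta}p_jq_j(z_j).$$

In the sum over these $j$, replacing $p_j$ by $\mathbf 1_S(j)$ costs at most $2\tau M\delta$, since $p_j=\mathbf 1_S(j)$ for all other $j$. Hence

$$\Phi'^2\le\tau^2-2\tau+2\tau\delta+\frac1M\sum_{j\in S}f_j(z_j^2),\qquad f_j(s)=\begin{cases}2\tau e^{\sqrt s-\lambda\theta},&u_j<\theta,\\ h(u_j+\sqrt s,\tau),&u_j\ge\theta.\end{cases}$$

The function $e^{\sqrt s}$ is concave on $[0,1]$, and so is $f_j$ in the first case. In the second case $f_j$ is concave on $[0,\infty)$: its exponential branch is used only when $\sqrt s\le\tau-u_j\le\lambda\theta\le1$, its other branch is concave, and the branches join with equal slopes.

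In both cases, at $s=(\lambda v_j)^2$ the function $f_j$ has value $(1+\lambda)^2v_j^2-\tau^2+2\tau$ and slope $1+1/\lambda$. Both this point and $z_j^2$ lie in the interval of concavity, so the tangent line gives

$$f_j(z_j^2)\le(1+\lambda)v_j^2+(1+1/\lambda)z_j^2-\tau^2+2\tau .$$

Averaging over $S$ and using (4),

$$\Phi'^2\le(1+\lambda)\Phi^2+(1+1/\lambda)\gamma^2+2(1+\lambda)\theta\delta .$$

Take $\lambda=\gamma/\Phi\le1/\theta$, or let $\lambda\to0$ if $\gamma=0$. The right side is then at most $(\Phi+\gamma)^2+2(\Phi+\gamma)\delta$, which proves (6).

**The sampling error.** Condition on the previous rounds. For $f\in[-1,1]^N$ put $Y_f=\sum_j(p_j-\mathbf 1_S(j))f_j$. Replacing $f$ by $g=f+1\in[0,2]^N$ does not change $Y_f$. For $\mu>0$ write

$$e^{-\mu g_j\mathbf 1_S(j)}=e^{-\mu g_j}+(1-e^{-\mu g_j})(1-\mathbf 1_S(j)).$$

Expanding the product over $j$ and applying (2) to each term gives

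$$Ee^{\mu Y_f}\le\prod_je^{\mu p_jg_j}\big(1-p_j(1-e^{-\mu g_j})\big)\le\exp\Big(\sum_jp_j\mu^2g_j^2/2\Big)\le e^{2\mu^2M}.$$

The maximum of $Q$ such variables therefore has expectation at most $\sqrt{8M\ln Q}$.

Now expand $q_j(\zeta)=1+\sum_{n\ge1}c_{jn}\zeta^n/n!$, where $|c_{jn}|\le1$. The constant term contributes nothing to $\delta$. When $\|a\|_1\le1$, the vector $(c_{jn}z_j(a)^n)_j$ lies in the convex hull of the $2L^n$ vectors

$$\pm\big(c_{jn}x_{i_1}^j\cdots x_{i_n}^j\big)_j\in[-1,1]^N.$$

Since $\sum_{n\ge1}\sqrt n/n!<2.11$, we obtain

$$E\delta\le\sum_{n\ge1}\frac1{n!}\sqrt{\frac{8n\ln(2L)}M}\le6\sqrt{\frac{\ln(2L)}M}.$$

**Summation.** After $K$ rounds $G=Kz(\bar a)$, where $\bar a$ is the average of the $a_k$. Summing (6) shows that for every $M$-set $T$,

$$\|z(\bar a)\|_T\le\frac1K\sum_k\|z(a_k)\|_{S_k}+\Delta,\qquad \Delta=\frac{\ln(2r)+\sum_k\delta_k}{K}, \tag{7}$$

and $E\Delta\le\varepsilon_K$. Since $D$ is convex, the left side is at least $\gamma(T)$. Since $\|z(a_k)\|_{S_k}=\gamma(S_k)$, the theorem follows.

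For the soft margin, note that (7) used only $\|a_k\|_1\le1$. The optimal objective $J(T)$ is the maximum of $CL\sum_ia_i-\frac12C^2L^2M\|z(a)\|_T^2$ over a convex set that does not depend on $T$. All norms in (7) are at most 1, so

$$\|z(\bar a)\|_T^2\le\frac1K\sum_k\|z(a_k)\|_{S_k}^2+2\Delta.$$

Evaluating the dual at $\bar a$ gives $J(T)\ge\frac1K\sum_kJ(S_k)-C^2L^2M\Delta$. ∎

#### Conventions for Theorems 2–5:

We specify a dataset by *rows* $X_1,X_2,\ldots\in[0,1]^N$. Each row $X$ supplies the two examples $(X,+1)$ and $(-X,-1)$, so $z(D)$ is the convex hull of the rows. Extra examples with $y_ix_i=(1,\dots,1)$ change no margin, and we use them to pad a dataset to any larger $L$.

A row $X$ *dominates* a row $X'$ on $S$ if $\sum_{j\in S}z_j(X'_j-X_j)>0$ for all $z\in z(D)$. In that case no minimizer of (1) puts weight on $X'$, since moving some of that weight to $X$ within the same class would lower the norm. If all rows after the $n$-th are dominated, the answer to $S$ is a function of $S$ and the first $n$ rows.

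We regard the output as an additional query $S_{K+1}$. It suffices to prove a lower bound on average over a random dataset.

#### Theorem 2:

*Proof.* Set

$$H=\Big\lfloor\frac{\ln r}{2\ln18}\Big\rfloor,\qquad B=\Big\lceil\frac{32K}H\Big\rceil,\qquad\eta=\frac1{16B^2H},\qquad\omega=\frac\eta{16KB}.$$

For large $r_0$ we have $H\ge32$, so $B\le K\le M$. Also $BH\ge16(K+1)$ and $2BH\le L$.

**The dataset.** We build $B$ disjoint *chains* of nested feature sets, making all random choices independently. For $b=1,\dots,B$ in turn, each feature not in an earlier chain enters $A_{b,1}$ with probability $\omega$. For $l=1,\dots,H$, each member of $A_{b,l}$ is kept in $A_{b,l+1}$ with probability $1/18$. We call $A_{b,H+1}$ the *core* of chain $b$.

For $n=(b-1)H+l$, let $P_n=A_{b,l+1}$ and $Q_n=A_{b,l}\setminus A_{b,l+1}$, and define

$$X_n=\tfrac12+\eta n+\tfrac14\mathbf 1_{P_n}-\tfrac14\mathbf 1_{Q_n}\ \in[\tfrac14,1)^N .$$

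Say that $n$ *blocks* $S$ if $|S\cap Q_n|\ge8|S\cap P_n|$. It does so *cleanly* if, in addition, the number $m$ of features of $S$ in chains after $b$ is less than $\eta|S|$.

Suppose $n$ blocks $S$ cleanly. For $n'>n$ and $z\in[\frac14,1]^N$,

$$\sum_{j\in S}z_j(X_{n'}-X_n)_j\ \ge\ \frac{\eta|S|}4+\frac{|S\cap Q_n|}{16}-\frac{|S\cap P_n|}2-\frac m4\ >\ 0 .$$

So row $n$ dominates all later rows.

**Each round exposes few rows.** Fix the random bits of the wrapper and simulate it as follows, starting from $n_0=0$. Given $S_k$, test the indices after $n_{k-1}$ in order, and let $n_k$ be the first that blocks $S_k$. Answer with the lexicographically largest minimizer among vectors supported on the first $n_k$ rows. The simulation fails if it runs out of indices.

When $n=(b-1)H+l$ is tested, the query depends only on earlier rows. Given those rows and $A_{b,l}$, the expectation of $|S_k\cap P_n|$ is $|S_k\cap A_{b,l}|/18$. By Markov's inequality, $n$ blocks with probability at least $1/2$. The expected number of tests over all $K+1$ queries is thus at most $2(K+1)$, and the simulation fails with probability at most $1/8$.

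The index $n_k$ is a stopping time for the sequence of rows. Given the rows up to $n_k$, each feature lies in a later chain with probability at most $B\omega$. So the block is unclean with probability at most $B\omega/\eta=1/(16K)$, and some block is unclean with probability at most $1/8$.

If neither event occurs, induction on $k$ shows that the simulation coincides with the real run.

**The output is poor.** In that case some $n$ blocks $\hat S$. Let $\beta=\frac12+\eta n$. The squared entries of $X_n$ exceed $\beta^2$ by $\frac\beta2+\frac1{16}$ on $P_n$, and fall short of it by $\frac\beta2-\frac1{16}$ on $Q_n$. Since $8(\frac\beta2-\frac1{16})\ge\frac\beta2+\frac1{16}$,

$$\gamma(\hat S)\le\|X_n\|_{\hat S}\le\beta\le\frac12+\frac1{16B}.$$

**A better set exists.** The size of each core is binomial with mean at least

$$\frac{N\omega\,18^{-H}}2\ \ge\ \frac{M\sqrt r}{512K^4H}\ \ge\ 32KM,$$

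where the last step uses $K\le r^{1/11}$ and $r\ge r_0$. By Chebyshev's inequality and a union bound, all cores have at least $M$ members with probability at least $7/8$.

Choose $M$ features from the cores, with at least $\lfloor M/B\rfloor\ge M/(2B)$ from each. No core meets any $Q_n$, and each $P_n$ contains a core. Every row therefore has mean at least $\frac12+\frac1{8B}$ on this set, and so does every convex combination of rows. Hence $\gamma^*\ge\frac12+\frac1{8B}$.

With probability at least $5/8$, the loss is at least $1/(16B)$. This is of order $\min\{1,(\ln r)/K\}$. ∎

#### Theorem 3:

*Proof.* A standard consequence of Stirling's formula is that, for absolute constants $c_1,C_1>0$,

$$P\big(\mathrm{Bin}(M,\tfrac12)\le(\tfrac12-s)M\big)\ge c_1e^{-C_1Ms^2}\qquad(0\le s\le\tfrac18).$$

Fix $0<c_0\le1/16$ with $16C_1c_0^2\le1$. Let $n=\lfloor L/2\rfloor$ and $\sigma=c_0\sqrt{(\ln n)/M}\le1/16$. We take $A_0$ and $r_0$ large in terms of these constants.

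**A dataset on which every subset is poor.** Draw $n$ independent uniform rows from $\{0,1\}^N$. Fix an $M$-set $S$, and call a row *low* if its mean on $S$ is at most $\frac12-2\sigma$. This has probability at least $c_1n^{-1/4}$. Form $\lfloor\sqrt n\rfloor$ disjoint groups of $\lfloor\sqrt n\rfloor$ rows. A group contains at least $12M$ low rows in expectation, and so by Chebyshev's inequality at least $M$ with probability at least $2/3$.

Given which rows are low, the low rows are independent. By symmetry, their coordinates in $S$ have a common mean $m\le\frac12-2\sigma$, and each has variance at most $1/4$. The average $\bar X$ of the first $M$ low rows in a group therefore satisfies $E\|\bar X-m\mathbf 1\|_S^2\le1/(4M)$. With probability at least $3/4$,

$$\|\bar X\|_S\le m+M^{-1/2}\le\tfrac12-\sigma .$$

Each group thus certifies $\gamma(S)\le\frac12-\sigma$ with probability at least $1/2$, independently of the other groups. The probability that some $M$-set has no certificate is at most $N^M2^{-\lfloor\sqrt n\rfloor}<1/2$.

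By Hoeffding's inequality [16], the probability that some row has mean below $\frac12-\frac\sigma4$ over all $N$ features is at most $n\cdot n^{-c_0^2r/8}<1/2$. Fix a dataset for which neither event occurs.

**Planting a better subset.** Choose an $M$-set $S^*$ uniformly at random. Replace each row whose mean on $S^*$ is below $\frac12-\frac\sigma2$ by the all-ones row. In the new dataset $\gamma(S^*)\ge\frac12-\frac\sigma2$. By Hoeffding's inequality for sampling without replacement [16], a given row is replaced with probability at most $e^{-M\sigma^2/8}=n^{-c_0^2/8}$.

Fix the random bits of the wrapper and run it on the original dataset. For a query $S$, all minimizers have the same predicted weights on $S$, by strict convexity of the squared norm. They therefore form a polytope cut from the nonnegative orthant by at most $M+2$ equations. The lexicographically largest minimizer is a vertex, so it has at most $M+2$ nonzero entries.

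The $K+1$ answers thus use at most $6KM$ rows, which do not depend on $S^*$. With probability at least $1-6KMn^{-c_0^2/8}\ge1/2$, none of these rows is replaced.

Replacement cannot decrease $\|z(a)\|_S$ for any $a\in D$, since all entries are nonnegative. On the event above, each answer is therefore still the lexicographically largest minimizer, with the same predicted weights. The wrapper returns the same set, with the same margin, and its loss is at least $\sigma/2$. ∎

#### Theorem 4:

*Proof.* We build the rows while running the wrapper. When it names $S_k$, for $k\le K+1$, let $X_k$ equal $\varepsilon k/(K+1)$ on $S_1\cup\dots\cup S_k$ and $1$ elsewhere.

Every later row will be strictly larger than $X_k$ on all of $S_k$, and all entries are positive. So $X_k$ dominates the later rows on $S_k$. The answer to $S_k$ is determined by $X_1,\dots,X_k$, and the construction is consistent.

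The output has margin at most $\|X_{K+1}\|_{S_{K+1}}=\varepsilon$. At least $M$ features lie in none of $S_1,\dots,S_{K+1}$. All rows equal $1$ on them, so $\gamma^*=1$. ∎

#### Theorem 5:

*Proof.* Let $\rho=2/\sqrt r\le1/2$. In two rows $X_1,X_2$, give $M/2$ features the values $(1,0)$, another $M/2$ the values $(0,1)$, and the rest $(\rho,2\rho)$. Add an all-ones row, so that every feature column has mean zero and maximum norm one and the normalization of SVM-PFS changes nothing. The first $M$ features, which we call special, have margin $1/2$.

The initial working set $S$ is uniform. The number of special features in it has mean $M/r$ and variance at most $M/r$, so it is at most $2M/r$ with probability at least $1-r/M$. In that case

$$\sum_{j\in S}(X_1)_j(X_2-X_1)_j\ \ge\ \frac78M\rho^2-\frac{2M}r\ >\ 0,$$

and the same holds with the all-ones row in place of $X_2$. The predicted weights are therefore $z=X_1$.

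The $(0,1)$ features are then the only ones with score zero. The first round deletes at least $tN-M\ge M$ of the lowest-scoring candidates outside $S$, so at most $2M/r$ features of this type survive. Every surviving $M$-set $T$ satisfies

$$\gamma(T)^2\le\|X_2\|_T^2\le4\rho^2+\frac2r=\frac{18}r .\qquad∎$$
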